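# Objective Bayesianism and the Least Squares Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Landes and Williamson showed that minimising worst-case expected logarithmic loss, summed with suitable positive weights over all propositions of a finite language, yields beliefs that are probabilistic, calibrated and equivocal. They suggested that language invariance then points to the maximum entropy principle. We show that, unless the weights are extremely uneven, large languages lead to least squares instead.

Fix any continuous strictly proper loss function. Take positive weights that, in each language, depend only on the sizes of propositions, and whose ratios are at most $c^N$, where $N$ is the number of states and $c<2$. Given closed convex evidence, as variables are added to the language the minimax belief function converges to the calibrated probability function that is nearest to the uniform function in Euclidean distance. The constant 2 is sharp.

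With equal weights, and a loss that treats truth and falsity alike, minimax belief is exactly language invariant if and only if the loss is the Brier loss, up to scale and an additive constant. No continuous strictly proper loss and no positive size-dependent weights make it both language invariant and open-minded. Finally, for logarithmic loss we classify the limits produced by arbitrary positive size-dependent weights. They correspond one-to-one to the probability measures on $\{1,2,\dots,\infty\}$, with maximum entropy at $1$ and least squares at $\infty$.

## §1 Introduction

An objective Bayesian makes three demands on an agent's degrees of belief (Williamson, 2010):

**Probability.** They should form a probability function.

**Calibration.** This function should belong to the convex set $\mathbb E$ generated by the chance functions that her evidence leaves open.

**Equivocation.** Within $\mathbb E$, it should be close to the uniform function.

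The third demand is incomplete until closeness is specified. The customary choice gives the maximum entropy principle of Jaynes (1957): maximise $H_\Omega(P)=-\sum_\omega P(\omega)\log P(\omega)$ over $\mathbb E$. Euclidean distance gives a rival, the *least squares principle*: minimise $\sum_\omega P(\omega)^2$ over $\mathbb E$.

Landes and Williamson (2013) sought one argument that would deliver all three demands. It was known that, among probability functions, the entropy maximiser minimises worst-case expected logarithmic loss on the states (Topsøe, 1979; Grünwald and Dawid, 2004). To derive Probability as well, they scored the agent's belief in *every* proposition. The minimax belief function is then a probability function in $\mathbb E$ that maximises a generalised entropy. Landes (2015) pursued this kind of argument for other scoring rules, and Landes and Williamson (2015) for predicate languages.

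The recommendation that results depends on the loss function, on the weights given to propositions, and on the language. Even adding a variable about which nothing is known can change it. Landes and Williamson responded by arguing for logarithmic loss, and by observing that the standard entropy maximiser, which is a limit of minimax functions, is language invariant.

This leaves a basic question open. Our languages are large, and can always be made larger. What does the minimax argument itself recommend in a large language, and how much does that depend on the loss function? We shall see that for a wide class of weights it does not depend on the loss function at all. Every continuous strictly proper loss, logarithmic loss included, leads to least squares.

The least squares principle is the *minimum distance* inference process of Paris (1994). It is known to be language invariant, and to be minimax for the Brier score (Grünwald and Dawid, 2004). Csiszár (1991) characterised both it and maximum entropy by axioms on inference; see Trésor et al. (2026) for a recent axiomatic treatment based on invariance. Independence of the loss function was known in the case of no evidence, where symmetry forces the uniform function (see Pettigrew, 2016). The idea of repairing a language-dependent process by passing to a limit over languages comes from the limiting centre of mass process of Paris and Vencovská (see Paris, 1994). Our contribution is to determine this limit for minimax belief, and to obtain converses to the known facts about the Brier score.

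In §2 we set out the framework. In §3 we treat large languages, and in §4 exact language invariance. In §5 we allow arbitrarily uneven weights and determine, for losses that behave regularly at 0 and 1, when maximum entropy is recovered. §6 discusses the consequences, and an appendix contains a combinatorial construction.

The principal results are as follows. All assume that one continuous strictly proper loss function is applied to each proposition, with a positive weight that depends only on the size of the proposition and of the language.

- Theorem 12 and Corollary 13 show that the limit is least squares whenever very small and very large propositions carry an exponentially small share of the weight.
- Theorem 15 characterises the Brier loss by language invariance, in the case of equal weights.
- Theorem 16 shows that no weights make an unbounded loss language invariant.
- Theorems 23 and 25 describe the limits for arbitrary weights, for regular losses and for logarithmic loss respectively.

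## §2 Minimax belief

We consider the languages $\{A_1,\dots,A_n\}$, $n\ge1$. Such a language has a set $\Omega$ of $N=2^n$ states, and its propositions are the subsets of $\Omega$. A *belief function* is any function $B:\mathscr P\Omega\to[0,1]$. The set of probability functions is $\mathbb P$. Throughout, $\mathbb E$ is a non-empty closed convex subset of $\mathbb P$. We write $\Pr$ and $\mathrm E$ for probability and expectation in auxiliary random experiments, and $\|P-Q\|_1=\sum_\omega|P(\omega)-Q(\omega)|$.

### §2.1. Loss and score

**Definition 1** (*Loss function*). A *loss function* is a pair $\ell=(\ell_1,\ell_0)$ of continuous functions $[0,1]\to[0,\infty]$ that is strictly proper: for each $p\in[0,1]$, the function $x\mapsto p\ell_1(x)+(1-p)\ell_0(x)$ is uniquely minimised at $x=p$. Here $0\cdot\infty=0$. The minimum value is denoted by $h(p)$.

Thus $\ell_1(x)$ is the loss from believing a truth to degree $x$, and $\ell_0(x)$ the loss from so believing a falsehood. The *Brier loss* is $\ell_1(x)=(1-x)^2$, $\ell_0(x)=x^2$.

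We use some standard facts (Savage, 1971; Predd et al., 2009). The function $h$ is finite, continuous and strictly concave on $[0,1]$. On $(0,1)$ it is continuously differentiable, with $h'=\ell_1-\ell_0$, so that
$$\ell_1(x)=h(x)+(1-x)h'(x),\qquad \ell_0(x)=h(x)-xh'(x).\tag{1}$$
In particular, $\ell$ is bounded if and only if $h'$ is.

**Definition 2** (*Weighting, score, entropy*). A *weighting* $\gamma$ specifies a number $\gamma_N(k)>0$ for each $N=2^n$ and $0\le k\le N$. The associated *score* and *entropy* are
$$S(P,B)=\sum_{F\subseteq\Omega}\gamma_N(|F|)\big[P(F)\ell_1(B(F))+(1-P(F))\ell_0(B(F))\big],$$
$$H(P)=S(P,P)=\sum_{F\subseteq\Omega}\gamma_N(|F|)\,h(P(F)).$$

In the terminology of Landes and Williamson, all our weightings are inclusive and symmetric. The entropy $H$ is continuous, strictly concave and invariant under permutations of the states. Let $P^\dagger_{\mathbb E}$ be its unique maximiser in $\mathbb E$. The following is an instance of the duality studied by Grünwald and Dawid (2004).

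**Proposition 3.** *$P^\dagger_{\mathbb E}$ is the unique belief function that minimises $\sup_{P\in\mathbb E}S(P,B)$.*

**Proof:** Write $P^\dagger=P^\dagger_{\mathbb E}$. For $P\in\mathbb E$ and $0<t<1$, let $P_t=(1-t)P^\dagger+tP$. By propriety,
$$H(P^\dagger)\ge H(P_t)=(1-t)S(P^\dagger,P_t)+tS(P,P_t)\ge(1-t)H(P^\dagger)+tS(P,P_t).$$
So $S(P,P_t)\le H(P^\dagger)$, and letting $t\to0$ gives $S(P,P^\dagger)\le H(P^\dagger)$. If $B\ne P^\dagger$, strict propriety gives $S(P^\dagger,B)>H(P^\dagger)$. □

**Example 4** (*Logarithmic loss*). By *logarithmic loss* we shall mean $\ell_1(x)=-\log x+x-1$, $\ell_0(x)=x$, for which $h(p)=-p\log p$. Let $g$ be an inclusive symmetric weighting of partitions, and put $\gamma_N(|F|)=\sum_{\pi\ni F}g(\pi)$. Then $H$ is the $g$-entropy of Landes and Williamson (2013). By their Theorem 24, $P^\dagger_{\mathbb E}$ is also the minimax function in their framework, which uses normalised belief functions and scores only truths. So our results apply to that framework.

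Their *proposition weighting* is $\gamma_N(k)=1$. Their *partition weighting* is $\gamma_N(k)=b_{N-k}$ for $0<k<N$, where $b_m$ is the $m$th Bell number.

It helps to view $H$ as an average over random propositions. For $0<k<N$, let $F_k$ be a uniformly random proposition of size $k$, and put
$$W_N(k)=\frac1{Z_N}\binom Nk\gamma_N(k),\qquad Z_N=\sum_{j=1}^{N-1}\binom Nj\gamma_N(j).$$
Then
$$H(P)=\text{constant}+Z_N\sum_{k=1}^{N-1}W_N(k)\,\mathrm E\,h(P(F_k)).\tag{2}$$

### §2.2. Enlarging the language

**Definition 5** (*Least squares function*). The *density* of $P$ is $f=NP$. At a uniformly random state it has mean 1 and variance
$$v(P)=N\sum_\omega P(\omega)^2-1.$$
The *least squares function* $P^\circ_{\mathbb E}$ is the unique minimiser of $v$ in $\mathbb E$.

Suppose a language with $N$ states is extended to one with $M$ states. Let $\mathbb E^{(M)}$ be the set of all probability functions on the larger language whose restrictions lie in $\mathbb E$. Let $P^\dagger_{\mathbb E,M}$ be the restriction of $P^\dagger_{\mathbb E^{(M)}}$ to the original language. Let $P^{(M)}$ be the extension of $P$ that divides the probability of each old state equally among the new states that refine it.

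**Definition 6** (*Language invariance, open-mindedness*). The pair $(\ell,\gamma)$ is *language invariant* if $P^\dagger_{\mathbb E,M}=P^\dagger_{\mathbb E}$ for all $N$, $M$ and $\mathbb E$. It is *open-minded* if, for all $\mathbb E$ and $F$, $P^\dagger_{\mathbb E}(F)=0$ implies $P(F)=0$ for every $P\in\mathbb E$.

**Lemma 7.** *$P^\dagger_{\mathbb E,M}$ is the unique maximiser of $P\mapsto H(P^{(M)})$ in $\mathbb E$. The least squares function of $\mathbb E^{(M)}$ is $(P^\circ_{\mathbb E})^{(M)}$.*

**Proof:** Permuting the new states within each old state preserves $\mathbb E^{(M)}$, $H$ and $v$. It therefore fixes the unique optimisers, so both have the form $P^{(M)}$. Finally, $v(P^{(M)})=v(P)$. □

We shall repeatedly pass from agreement of maximisers to agreement of derivatives.

**Lemma 8.** *Let $G_1,G_2$ be strictly concave on a face of $\mathbb P$ and differentiable on its relative interior. Suppose that they have the same maximiser on every closed segment in the face. Then, at each relative interior point, their derivatives along the face vanish in the same directions.*

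**Proof:** The derivative of $G_i$ at $P$ vanishes in a direction if and only if $P$ maximises $G_i$ on a short segment in that direction with midpoint $P$. □

## §3 Belief in large languages

The idea of this section is simple. In a large language a typical proposition contains many states. Its probability is then approximately normally distributed, with a variance proportional to $v(P)$. Since $h$ is concave, (2) should be largest when $v(P)$ is smallest.

The central limit theorem does not suffice to prove this. We have not assumed that $h$ has a second derivative, and $h$ may be so flat that differences in (2) are governed by very rare propositions. In §3.1 we therefore compare tails over a much longer range. In §3.2 we remove the boundedness assumption that this comparison places on competitors to $P^\circ_{\mathbb E}$.

**Definition 9** (*Central weighting*). A weighting is *central* if there is an $\eta\in(0,\frac12)$ such that, for all large $N$,
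$$\sum_{k:\ k/N\notin[\eta,1-\eta]}W_N(k)\le e^{-\eta N}.$$

Equal weights are central. More generally, suppose that for some $c<2$ and all large $N$,
$$\gamma_N(j)\le c^N\gamma_N(k)\qquad(0<j,k<N).\tag{3}$$
At most $e^{Nb(\eta)}$ propositions have fewer than $\eta N$ states, where $b(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$. So the sum in Definition 9 is at most $2c^Ne^{Nb(\eta)}/(2^N-2)$. Choosing $\eta$ with $b(\eta)+\eta<\log(2/c)$ shows that $\gamma$ is central.

### §3.1. Comparing bounded densities

Let $\bar\Phi(z)$ be the probability that a standard normal variable exceeds $z$. We rely on the following result.

**Lemma 10** (*Hu, Robinson and Wang, 2007, Theorem 1.1*). *There is an absolute constant $A>0$ with the following property. Let $T$ be the sum of $k$ values sampled without replacement from $a_1,\dots,a_N$, where $0<k<N$. Suppose that the $a_i$ have mean $m$ and variance $\sigma^2>0$. Put $s^2=k(N-k)/N$ and $\lambda=\sum_i|a_i-m|^3/(N\sigma^3)$. Then*
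$$\left|\log\frac{\Pr(T-km\ge z\sigma s)}{\bar\Phi(z)}\right|\le\frac{A(1+z)^3\lambda}{s}\qquad\text{for }0\le z\le\frac{s\sigma}{A\max_i|a_i-m|}.$$

Recall that $P$ *majorises* $Q$ if, for each $j$, the sum of the $j$ largest state probabilities is at least as great for $P$ as for $Q$. In that case $Q$ is a convex combination of permutations of $P$, so $H(P)\le H(Q)$ and $v(P)\ge v(Q)$.

**Lemma 11** (*Comparison*). *Let $\ell$ be a loss function, $\gamma$ a central weighting, $K\ge1$ and $\theta>0$. The following holds for all large $N$. If $P$ and $Q$ have densities at most $K$, and $v(Q)\ge v(P)+2\theta$, then $H(P)>H(Q)$.*

**Proof:** We first arrange that $v(P)\ge\theta$. Suppose that $v(P)<\theta$. Define $R$ by taking the states in order of decreasing $P$-probability and giving each probability $K/N$, until the mass runs out. Then $R$ majorises both $P$ and $Q$, so $v(R)\ge2\theta$. Every point of the segment from $P$ to $R$ has density at most $K$ and majorises $P$. One such point has $v=\theta$, and it suffices to prove the conclusion with that point in place of $P$.

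Writing $\sigma^2=v(P)$ and $\tau^2=v(Q)$, we may thus assume
$$\theta\le\sigma^2,\qquad\sigma^2+\theta\le\tau^2\le K.$$
Fix $k$ with $t=k/N\in[\eta,1-\eta]$, where $\eta$ is as in Definition 9. All estimates below are uniform in such $k$, $P$ and $Q$. Put
$$a=\sqrt{t(1-t)/N},\qquad U=\frac{P(F_k)-t}{a},\qquad V=\frac{Q(F_k)-t}{a}.$$

*Tails.* Apply Lemma 10 to the values of the density of $P$. Here $\max_i|a_i-m|\le K$ and $\lambda\le K/\sqrt\theta$. So there are $A_1,\delta_1>0$, depending only on $K,\theta,\eta$, such that
$$\left|\log\frac{\Pr(U\ge x)}{\bar\Phi(x/\sigma)}\right|\le\frac{A_1(1+x)^3}{\sqrt N}\qquad(0\le x\le\delta_1\sqrt N).\tag{4}$$
The same holds for $V$ with $\tau$ in place of $\sigma$. Negating the population gives the same bounds for $-U$ and $-V$.

Choose $0<\delta\le\min(\delta_1,\eta)$ with $8A_1\delta\le\theta/(8K^2)$. For $1\le x\le\delta\sqrt N$, the right side of (4) is then at most $\theta x^2/(8K^2)$. Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,
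$$\frac{\bar\Phi(x/\sigma)}{\bar\Phi(x/\tau)}\le\exp\Big(-\frac{x^2(\tau^2-\sigma^2)}{2\sigma^2\tau^2}\Big)\le\exp\Big(-\frac{\theta x^2}{2K^2}\Big).$$
Let $D(x)=\Pr(V\ge x)-\Pr(U\ge x)$ and $c_0=1-e^{-\theta/(4K^2)}$. We obtain
$$D(x)\ge c_0\Pr(V\ge x)\qquad(1\le x\le\delta\sqrt N).\tag{5}$$
Fix $r\in(0,\delta)$ so small that
$$r^2/\theta<\min\{\eta,\ \delta^2/(4K)\}.\tag{6}$$
As $\sigma^2\le K$ and $\tau^2\ge2\theta$, (4) also gives, for large $N$,
$$\Pr(U\ge\delta\sqrt N)\le e^{-\delta^2N/(4K)},\qquad\Pr(V\ge r\sqrt N)\ge e^{-r^2N/\theta}.\tag{7}$$

*Integration.* Define $\psi_t(y)=h(t)+h'(t)y-h(t+y)$ for $-t\le y\le1-t$. This function is convex, vanishes at $0$, and is positive elsewhere. By compactness there are $\Psi<\infty$ and $m_0>0$ such that, for all $t\in[\eta,1-\eta]$,
$$\psi_t\le\Psi,\qquad\psi_t\big(\pm r\sqrt{t(1-t)}\big)\ge m_0.$$
Let $\chi(x)=\psi_t(ax)$ for $0\le x\le(1-t)/a$. Its derivative is non-negative and non-decreasing. With $x_+=\max(x,0)$,
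$$\mathrm E\chi(V_+)-\mathrm E\chi(U_+)=\int_0^{(1-t)/a}\chi'(x)D(x)\,dx.$$
We divide the range of integration into three parts.

(a) On $[0,1]$, (4) and $\tau>\sigma$ give $D\ge-O(N^{-1/2})$. On $[1,2]$, (4) and (5) bound $D$ below by a positive constant. Since $\chi'$ is non-decreasing, the integral over $[0,2]$ is non-negative for large $N$.

(b) On $[2,\delta\sqrt N]$ the integrand is non-negative. Once $r\sqrt N\ge4$, convexity gives $\chi(2)\le\frac12\chi(r\sqrt N)$. So by (5) and (7) this part is at least
$$c_0\Pr(V\ge r\sqrt N)\big(\chi(r\sqrt N)-\chi(2)\big)\ge\tfrac12c_0m_0e^{-r^2N/\theta}.$$

(c) The remaining part is at least $-\Psi\Pr(U\ge\delta\sqrt N)\ge-\Psi e^{-\delta^2N/(4K)}$.

The negative parts of $U$ and $V$ are treated identically, using $\psi_t(-ax)$. As $\mathrm EU=\mathrm EV=0$, we conclude that
$$\mathrm E\,h(P(F_k))-\mathrm E\,h(Q(F_k))=\mathrm E\psi_t(aV)-\mathrm E\psi_t(aU)\ge c_0m_0e^{-r^2N/\theta}-2\Psi e^{-\delta^2N/(4K)}.$$
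By (6), this is at least $\frac12c_0m_0e^{-r^2N/\theta}$ for large $N$.

Finally, sum over $k$ in (2). Since $\gamma$ is central, for large $N$ we have
$$\frac{H(P)-H(Q)}{Z_N}\ge\tfrac14c_0m_0e^{-r^2N/\theta}-e^{-\eta N}\max h.$$
By (6), the right side is eventually positive. □

### §3.2. Independence of the loss function

**Theorem 12** (*Universality of least squares*). *Let $\ell$ be any loss function and $\gamma$ any central weighting. For all $C\ge1$ and $\epsilon>0$ there is an $N_0$ with the following property. If the language has $N\ge N_0$ states, and $P^\circ_{\mathbb E}(\omega)\le C/N$ for every state $\omega$, then*
$$\|P^\dagger_{\mathbb E}-P^\circ_{\mathbb E}\|_1\le\epsilon.$$

**Proof:** We may assume that $\epsilon\le1$. Choose a power of two $K\ge C$ so large that $d=\sqrt{(C+1)/K}$ satisfies $2d\le\epsilon/2$ and $4Cd\le\epsilon^2/8$. Take $N\ge K$.

Write $P=P^\circ_{\mathbb E}$, and let $Q\in\mathbb E$ satisfy $\|Q-P\|_1>\epsilon$. We shall show that $H(Q)<H(P)$. Let $f,q$ be the densities of $P,Q$, and write $\langle f,q\rangle=N^{-1}\sum_\omega f(\omega)q(\omega)$. Because $P$ minimises $v$ on the convex set $\mathbb E$,
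$$\langle f,q-f\rangle\ge0.\tag{8}$$

Let $T$ consist of $N/K$ states of greatest $Q$-probability. Obtain $Q'$ by replacing the values of $Q$ on $T$ with their average. Then $H(Q)\le H(Q')$. The density $q'$ of $Q'$ equals $KQ(T)$ on $T$ and is no larger elsewhere, so $q'\le K$. There are two cases.

(i) $Q(T)>d$. Then $\langle q',q'\rangle\ge KQ(T)^2>C+1\ge\langle f,f\rangle+1$, so $v(Q')>v(P)+1$.

(ii) $Q(T)\le d$. Then $\|Q'-Q\|_1\le2d$, so (8) gives $\langle f,q'-f\rangle\ge-2Cd$. By the Cauchy–Schwarz inequality, $\langle q'-f,q'-f\rangle\ge\|Q'-P\|_1^2\ge\epsilon^2/4$. Hence
$$v(Q')-v(P)=2\langle f,q'-f\rangle+\langle q'-f,q'-f\rangle\ge\epsilon^2/8.$$

In both cases Lemma 11 applies with $\theta=\epsilon^2/16$. It gives $H(Q)\le H(Q')<H(P)$ for all $N$ beyond a bound that does not depend on $\mathbb E$ or $Q$. □

In Theorem 12 the evidence may concern all the variables of the language. Some condition of diffuseness on $P^\circ_{\mathbb E}$ is needed: with equal weights, evidence that excludes all but four states simply reproduces the four-state problem. When a fixed problem is embedded in larger languages, the condition holds automatically.

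**Corollary 13.** *Let $\ell$ be any loss function and $\gamma$ any central weighting, for instance one satisfying (3). On every fixed language,*
$$\lim_{M\to\infty}P^\dagger_{\mathbb E,M}=P^\circ_{\mathbb E},$$
*uniformly in $\mathbb E$.*

**Proof:** By Lemma 7, the least squares function of $\mathbb E^{(M)}$ has density at most $N$, the number of states of the fixed language. Apply Theorem 12 in the larger language with $C=N$, and restrict. □

**Example 14.** Landes and Williamson (2013, Proposition 42) illustrate language dependence with the constraint $\sum_{i=1}^4iP(\omega_i)=1.7$. The middle rows below are obtained from their figures for logarithmic loss and equal weights. The last row is the limit given by Corollary 13.

| | $\omega_1$ | $\omega_2$ | $\omega_3$ | $\omega_4$ |
|---|---|---|---|---|
| Standard entropy maximiser | 0.549 | 0.264 | 0.127 | 0.061 |
| Minimax, two variables | 0.519 | 0.301 | 0.141 | 0.039 |
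| Minimax, three variables | 0.502 | 0.319 | 0.157 | 0.023 |
| Least squares | 0.490 | 0.330 | 0.170 | 0.010 |

## §4 Exact language invariance

We now ask when adding variables leaves minimax belief entirely unchanged. We consider equal weights first, and then arbitrary weights.

### §4.1. The Brier loss

Existing characterisations of the Brier score appeal to the symmetry or geometry of the measure of inaccuracy (Savage, 1971; Selten, 1998; Leitgeb and Pettigrew, 2010). The next result characterises it by the beliefs that it recommends. The implications (iii) ⇒ (ii) ⇒ (i) are the familiar ones mentioned in §1.

**Theorem 15.** *Let $\ell$ be a loss function and let all weights be equal. The following are equivalent:*

*(i) $(\ell,\gamma)$ is language invariant.*

*(ii) $P^\dagger_{\mathbb E}=P^\circ_{\mathbb E}$ for every $\mathbb E$ on every language.*

*(iii) $\ell_1(x)+\ell_0(1-x)=a(1-x)^2+b$ for some constants $a>0$ and $b$.*

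*In particular, if $\ell_1(x)=\ell_0(1-x)$ for all $x$, then language invariance holds if and only if $\ell$ is the Brier loss, up to a positive factor and an additive constant.*

**Proof:** Corollary 13 gives (i) ⇒ (ii), and Lemma 7 gives the converse.

Take the weights to be 1 and put $e(x)=h(x)+h(1-x)$, so that $H(P)=\frac12\sum_Fe(P(F))$. If (iii) holds, the definition of $h$ gives $e(x)=ax(1-x)+b$. Since
$$\sum_FP(F)(1-P(F))=2^{N-2}\Big(1-\sum_\omega P(\omega)^2\Big),$$
(ii) follows.

Now assume (ii). Take $N=4$ and consider the face on which the state probabilities are $(x,y,z,0)$. On this face $H=2(e(x)+e(y)+e(z))+\text{constant}$. The derivative of $v$ vanishes in the direction $(y-z,z-x,x-y,0)$. So by Lemma 8,
$$(y-z)e'(x)+(z-x)e'(y)+(x-y)e'(z)=0$$
whenever $x,y,z>0$ and $x+y+z=1$.

Fix $y\in(0,1)$ with $y\neq\frac12$, and let $x\to0$. Since $e'(1-y)=-e'(y)$, we find that $a:=e'(0+)$ is finite and that $e'(y)=a(1-2y)$. Thus $e(x)=ax(1-x)+b$, where $a>0$ by strict concavity. By (1),
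$$\ell_1(x)+\ell_0(1-x)=e(x)+(1-x)e'(x)=a(1-x)^2+b$$
on $(0,1)$, and by continuity on $[0,1]$. □

### §4.2. Unbounded losses

One might hope to rescue logarithmic loss, or some other unbounded loss, by a careful choice of weights. This fails even for the addition of a single variable.

**Theorem 16.** *Let $\ell$ be any loss function and $\gamma$ any weighting. Suppose that, on some language with $N\ge4$ states, $P^\dagger_{\mathbb E,2N}=P^\dagger_{\mathbb E}$ for all $\mathbb E$. Then $\ell$ is bounded, and $(\ell,\gamma)$ is not open-minded.*

**Proof:** Consider the face of $\mathbb P$ spanned by three states, with probabilities $x$, $y$ and $z=1-x-y$. Regard $G=H(P)$ and $\tilde G=H(P^{(2N)})$ as functions of $(x,y)$. By Lemma 7 they satisfy the hypotheses of Lemma 8.

Up to an additive constant,
$$G=a(x)+a(y)+a(z),\qquad a(u)=c_1h(u)+c_2h(1-u),$$
where $c_1,c_2>0$. A proposition of the larger language has probability $(ix+jy+kz)/2$, with $i,j,k\in\{0,1,2\}$. If two of $i,j,k$ coincide, this is an affine function of just one of $x,y,z$. Otherwise it is $(1+x-y)/2$, up to a permutation of the variables. So, again up to a constant,
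$$\tilde G=b(x)+b(y)+b(z)+c_3\Big[e\Big(\frac{1+x-y}2\Big)+e\Big(\frac{2x+y}2\Big)+e\Big(\frac{x+2y}2\Big)\Big].\tag{9}$$
Here $c_3>0$, $e(u)=h(u)+h(1-u)$, and $b$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$.

Suppose that $\ell$ is unbounded. As $u\downarrow0$, both $h'(u)$ and $-h'(1-u)$ increase, and at least one tends to infinity. Hence
$$a'(0+)=e'(0+)=+\infty.\tag{10}$$

*$\tilde G$ is a function of $G$ near the origin.* On the triangle $x,y\ge0$, $x+y<\frac12$, we have $\partial_xG=a'(x)-a'(z)>0$ when $x>0$, and likewise for $y$. Let $\mathcal U$ be the part of this triangle on which $G<G(0,\frac14)$.

Take $(x,y)\in\mathcal U$ with $x,y>0$. There is a unique $u\in(0,\frac14)$ with $G(x,y)=G(0,u)$, and by symmetry and monotonicity $x,y<u$. The level curve from $(x,y)$ to $(0,u)$ is a continuous graph over $[0,x]$, and is continuously differentiable over $(0,x]$ by the implicit function theorem. By Lemma 8, $\tilde G$ is constant along it.

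Therefore $\tilde G=\Lambda\circ G$ at these points, where $\Lambda$ is defined by $\tilde G(0,u)=\Lambda(G(0,u))$. Both $\tilde G(0,u)$ and $G(0,u)$ are continuously differentiable for $0<u<\frac14$, and the latter has positive derivative. So $\Lambda$ is continuously differentiable on the corresponding open interval.

*$\Lambda$ is affine.* Fix $y\in(0,\frac14)$ and let $x\downarrow0$. Then $\partial_xG=a'(x)+O(1)$ and $\partial_x\tilde G=b'(x)+O(1)$. By (10),
$$\Lambda'(G(0,y))=\lim_{x\downarrow0}\frac{b'(x)}{a'(x)}.$$
The right side does not depend on $y$. So $\Lambda'$ is a constant $\lambda$.

*The contradiction.* It follows that $\tilde G-\lambda G$ is constant on some open square $(0,\epsilon)^2$. By (9), it is a sum of six continuous functions, each of one of the pairwise non-proportional linear forms
$$x,\quad y,\quad x+y,\quad x-y,\quad x+2y,\quad 2x+y.$$
For each of the first five forms, differentiate once, in the sense of distributions, in a direction along which that form is constant. Only the term $c_3e((2x+y)/2)$ survives, and we find that the fifth derivative of $e$ vanishes on $(0,3\epsilon/2)$. Thus $e$ is a polynomial there, contrary to (10). Hence $\ell$ is bounded.

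Now $h'$ is bounded and monotone, so it extends continuously to $[0,1]$. At $(0,\frac14)$, then, $\partial_xG$ is finite and $\partial_yG>0$. For large $m$, $G$ has negative derivative there in the direction $(1,-m)$. Let $\mathbb E$ be a short segment that starts at $(0,\frac14)$ in this direction. By concavity, $P^\dagger_{\mathbb E}$ is the starting point. It gives the first state probability zero, though every other member of $\mathbb E$ gives it positive probability. □

Applying this to Example 4, we have:

**Corollary 17.** *No family of inclusive symmetric weightings of partitions has language invariant $g$-entropy maximisers.*

This confirms the suspicion of Landes and Williamson (2013, §4) that none of their preferred weightings is language invariant. Their formal conjecture also concerns non-inclusive weightings, which we do not consider.

## §5 When the limit is maximum entropy

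We now drop the assumption that the weighting is central. Very small and very large propositions then matter, so we need some control over the loss function near 0 and 1. In §5.1 we introduce the candidate limits. In §5.2 we show that they are the only ones, and decide when the limit is maximum entropy.

### §5.1. Limiting entropies

**Definition 18** (*Regular loss*). A loss function is *regular*, with exponents $\alpha,\beta>0$, if $h$ is twice differentiable on $(0,1)$ and
$$\kappa(x):=-h''(x)=x^{\alpha-2}(1-x)^{\beta-2}w(x)$$
for some positive continuous function $w$ on $[0,1]$.

Logarithmic loss has exponents $(1,2)$. The loss $(-\log x,-\log(1-x))$ has exponents $(1,1)$. The Brier and spherical losses have exponents $(2,2)$.

**Definition 19** (*$J_\mu$*). For $z\ge0$, let $\varphi_\alpha(z)=\int_1^z(z-y)y^{\alpha-2}dy$. For $P$ with density $f$, let
$$J_{\alpha,k}(P)=k\,\mathrm E\,\varphi_\alpha\Big(\frac{f(\omega_1)+\dots+f(\omega_k)}k\Big),$$
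where $\omega_1,\dots,\omega_k$ are independent uniformly random states. Let $\mathbb K=(\mathbb Z\setminus\{0\})\cup\{\infty\}$ be the one-point compactification of the non-zero integers. For $k\ge1$ put
$$J_k=J_{\alpha,k},\qquad J_{-k}=J_{\beta,k},\qquad J_\infty=v/2.$$
For a probability measure $\mu$ on $\mathbb K$, put $J_\mu=\int J_j\,d\mu(j)$.

Note that $J_{1,1}=\log N-H_\Omega$, and that $J_{2,k}=v/2$ for every $k$. Each $J_{\alpha,k}$ is strictly convex, because it is a sum of convex terms that includes those with $\omega_1=\dots=\omega_k$. By Lemma 21(i) below, $J_\mu$ is finite and continuous. So it has a unique minimiser $P^\mu_{\mathbb E}$ in $\mathbb E$.

**Definition 20** (*Profile*). The *profile* of a regular loss and a weighting, on the language with $M$ states, is the following probability measure $\mu_M$ on $\mathbb K$. For $0<k<M$ and $t=k/M$, it gives mass proportional to
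$$W_M(k)\,t(1-t)\,\kappa(t)$$
to the point $j(k)$, where $j(k)=k$ if $k\le M/2$ and $j(k)=k-M$ otherwise.

The profile measures how much influence propositions of each size have on minimax belief. The point $1$ represents the states and $-1$ their negations.

**Lemma 21.** *Fix a regular loss, a weighting and a language with $N$ states.*

*(i) $J_j\to J_\infty$ uniformly on $\mathbb P$ as $|j|\to\infty$.*

*(ii) There are constants $a_M$ and $c_M>0$ such that, as $M\to\infty$,*
$$\sup_{P\in\mathbb P}\big|c_M\big(a_M-H(P^{(M)})\big)-J_{\mu_M}(P)\big|\to0.$$

**Proof:** We begin with (ii). Let $F_k$ be a random proposition of size $k$ in the larger language, let $t=k/M$, and put
$$D_{M,k}(P)=\frac{M-1}{t(1-t)\kappa(t)}\Big(h(t)-\mathrm E\,h\big(P^{(M)}(F_k)\big)\Big).$$
By (2), it suffices to show that $D_{M,k}-J_{j(k)}\to0$ uniformly in $k$ and $P$. Passing to complements replaces $h(x)$ by $h(1-x)$ and exchanges $\alpha$ and $\beta$. So we may assume that $k\le M/2$.

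The variable $Y=P^{(M)}(F_k)/t$ is the mean of $k$ values, sampled without replacement from a population consisting of $M/N$ copies of each $f(\omega)$. Hence
$$0\le Y\le\min(N,1/t),\qquad\mathrm EY=1,\qquad\operatorname{Var}Y=\frac{M-k}{k(M-1)}\,v(P).$$
Taylor's formula gives
$$\varphi^{(t)}(z):=\frac{h(t)+th'(t)(z-1)-h(tz)}{t^2\kappa(t)}=\int_1^z(z-y)\frac{\kappa(ty)}{\kappa(t)}\,dy,\tag{11}$$
and therefore
$$D_{M,k}(P)=\frac{k(M-1)}{M-k}\,\mathrm E\,\varphi^{(t)}(Y).$$
By passing to subsequences, we need only consider two cases as $M\to\infty$.

(a) $k$ is constant. Then $\kappa(ty)/(\kappa(t)y^{\alpha-2})\to1$ uniformly for $0<y\le N$. So $\varphi^{(t)}\to\varphi_\alpha$ uniformly on $[0,N]$. Sampling with and without replacement differ by at most $k^2/M$ in total variation. Hence $D_{M,k}\to J_{\alpha,k}$ uniformly in $P$.

(b) $k\to\infty$. As $z\to1$, (11) gives $\varphi^{(t)}(z)=(\frac12+o(1))(z-1)^2$, uniformly in $t\le\frac12$. Moreover, $\varphi^{(t)}(Y)$ is bounded uniformly in $t$ and $P$. This follows from the last expression in (11) when $t\le1/(2N)$, and from the middle expression otherwise.

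For every $\delta>0$, Hoeffding's (1963) inequality, which holds with or without replacement, gives
$$\Pr(|Y-1|>\delta)\le2e^{-2k\delta^2/N^2}.$$
The factor $k(M-1)/(M-k)$ is at most $2k$, so this event contributes $o(1)$. The formula for $\operatorname{Var}Y$ now yields $D_{M,k}\to v/2$ uniformly in $P$.

The argument of (b), with $\varphi_\alpha$ in place of $\varphi^{(t)}$ and with independent sampling, shows that $J_{\alpha,k}\to v/2$ uniformly. The same holds for $\beta$. This proves (i) and completes (ii). □

Next we show how to recover information about $\mu$ from the minimisers of $J_\mu$. For $|u|<1$, define
$$\Gamma_\mu(u)=\mu(\infty)+\sum_{k\ge1}\mu(k)\Big(1+\frac uk\Big)^{\alpha-2}+\sum_{k\ge1}\mu(-k)\Big(1+\frac uk\Big)^{\beta-2}.$$

**Lemma 22.** *Suppose that $J_\mu$ and $J_\nu$, possibly defined with different exponents, have the same minimiser in every $\mathbb E$ on every language. Then $\Gamma_\mu=\Gamma_\nu$.*

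**Proof:** Let $P$ have positive density $f$. The derivative of $J_{\alpha,k}$ in the direction that moves probability from $\omega'$ to $\omega$ is
$$\mathrm E\int_{f(\omega')}^{f(\omega)}\Big(\frac{y+R}k\Big)^{\alpha-2}dy,\tag{12}$$
where $R$ is the sum of the values of $f$ at $k-1$ independent uniformly random states. For $J_\infty$ the derivative is $f(\omega)-f(\omega')$. The quantity $(y+R)/k$ lies between $\min f$ and $\max f$. So these derivatives are locally bounded, uniformly in $k$, and we may differentiate $J_\mu$ term by term.

Fix $u,u'\in(-1,1)$ and take $N\ge8$. Let $f$ take the values $1\pm u$ and $1\pm u'$ at four states, and the value 1 elsewhere. Let $d_\mu(u)$ be the derivative of $J_\mu$ for moving probability from one of the latter states to the state of density $1+u$. Define $d_\mu(u')$, $d_\nu(u)$ and $d_\nu(u')$ likewise. By Lemma 8,
$$d_\mu(u)\,d_\nu(u')=d_\nu(u)\,d_\mu(u').$$
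Let $N\to\infty$. For fixed $k$, $R=k-1$ with probability tending to 1. By (12) and dominated convergence, $d_\mu(u)\to\int_0^u\Gamma_\mu$, and similarly for the other three derivatives.

Divide the limiting identity by $u'$ and let $u'\to0$. Since $\Gamma_\mu(0)=\Gamma_\nu(0)=1$, we get $\int_0^u\Gamma_\mu=\int_0^u\Gamma_\nu$ for all $u$. □

### §5.2. The possible limits

**Theorem 23.** *Let $\ell$ be regular and let $\gamma$ be any weighting.*

*(i) If $\mu_M\to\mu$ weakly along a sequence $M\to\infty$, then $P^\dagger_{\mathbb E,M}\to P^\mu_{\mathbb E}$ along that sequence, for every $\mathbb E$ on every language.*

*(ii) Let $I\subseteq\{1,-1\}$ contain $1$ just when $\alpha=1$, and $-1$ just when $\beta=1$. Then $P^\dagger_{\mathbb E,M}$ converges to the standard entropy maximiser, for every $\mathbb E$ on every language, if and only if $\mu_M(I)\to1$.*

**Proof:** (i) By Lemma 21(i), $J_j(P)$ is jointly continuous on the compact set $\mathbb K\times\mathbb P$. So $J_{\mu_M}\to J_\mu$ uniformly. By Lemmas 7 and 21(ii), the $P^\dagger_{\mathbb E,M}$ minimise functions on $\mathbb E$ that converge uniformly to $J_\mu$. Every accumulation point is therefore the unique minimiser $P^\mu_{\mathbb E}$.

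(ii) Since $\mathbb K$ is compact, every subsequence of $(\mu_M)$ has a weakly convergent subsequence. If $\mu_M(I)\to1$, then each limit $\mu$ has $J_\mu=J_{1,1}$, and (i) gives the result.

Conversely, suppose that the limit is always the standard entropy maximiser, and let $\mu$ be a subsequential limit of the profiles. By (i) and Lemma 22, $\Gamma_\mu(u)=1/(1+u)$. As $u\downarrow-1$, the terms of $\Gamma_\mu$ other than those for $\pm1$ have a bounded sum. Hence
$$\mu(1)(1+u)^{\alpha-1}+\mu(-1)(1+u)^{\beta-1}\to1.$$
A non-zero term diverges if its power of $1+u$ is negative, and tends to zero if that power is positive. So $\mu(I)=1$. This holds for every subsequential limit, and therefore $\mu_M(I)\to1$. □

**Corollary 24.** *(i) For the partition weighting and any regular loss, $P^\dagger_{\mathbb E,M}\to P^\circ_{\mathbb E}$ for every $\mathbb E$.*

*(ii) Take logarithmic loss, with $\gamma_N(1)=2^N$ and all other weights equal to 1. Then $P^\dagger_{\mathbb E,M}$ converges to the standard entropy maximiser for every $\mathbb E$. So Corollary 13 fails if $c=2$ is allowed in (3).*

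**Proof:** (i) The Bell numbers satisfy $b_{m+1}/b_m\sim m/\log m$, by their standard asymptotics (Moser and Wyman, 1955). For fixed $k\ge1$, it follows that both
$$\frac{W_M(k+1)}{W_M(k)}=\frac{M-k}{k+1}\cdot\frac{b_{M-k-1}}{b_{M-k}}\qquad\text{and}\qquad\frac{W_M(M-k-1)}{W_M(M-k)}=\frac{M-k}{k+1}\cdot\frac{b_{k+1}}{b_k}$$
tend to infinity. The corresponding ratios of the factors $t(1-t)\kappa(t)$ have positive finite limits. So $\mu_M(\pm k)\to0$ for each $k$, and $\mu_M$ converges to the point mass at $\infty$.

(ii) For logarithmic loss $\kappa(t)=1/t$, so
$$\mu_M(j(k))\ \propto\ \binom{M-1}k\gamma_M(k).\tag{13}$$
The term for $k=1$ is $(M-1)2^M$, while the others sum to less than $2^{M-1}$. Hence $\mu_M(1)\to1$. □

For logarithmic loss we can give a complete classification. Here $\beta=2$, so $J_{-k}=J_\infty$, and we may identify all the negative points of $\mathbb K$ with $\infty$. Following Landes and Williamson, call a weighting $g$ of partitions *refined* if refining a partition never reduces its weight. Their class $\mathscr G_0$ of appropriate weightings consists of those that are inclusive, symmetric and refined.

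**Theorem 25** (*Limits of $g$-entropy maximisation*). *Consider logarithmic loss.*

*(i) For any weighting, $P^\dagger_{\mathbb E,M}$ converges for every $\mathbb E$ on every language if and only if $\mu(k):=\lim_M\mu_M(k)$ exists for every integer $k\ge1$. The limit is then $P^\mu_{\mathbb E}$, where $\mu(\infty)=1-\sum_k\mu(k)$.*

*(ii) Distinct probability measures $\mu$ on $\{1,2,\dots,\infty\}$ give distinct rules $\mathbb E\mapsto P^\mu_{\mathbb E}$.*

*(iii) Each of these rules is the limit produced by some family of weightings in $\mathscr G_0$.*

**Proof:** We have $\Gamma_\mu(u)=\int(1+u/k)^{-1}d\mu(k)$. Up to sign, its Taylor coefficients at 0 are the moments of the variable $1/k\in[0,1]$, and these determine $\mu$. So (ii) follows from Lemma 22.

By compactness, Theorem 23(i) and (ii) of the present theorem, the minimax functions all converge if and only if the profiles have a single subsequential limit on $\{1,2,\dots,\infty\}$. This is equivalent to convergence of $\mu_M(k)$ for each finite $k$, which proves (i).

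Part (iii) follows from (i) and Lemma 26 in the appendix. □

## §6 Discussion

### §6.1. Summary

To derive the Probability norm from considerations of loss, one scores beliefs in all propositions. In a large language nearly all propositions are long disjunctions of states. If the weighting is central, these propositions determine minimax belief, and in the limit they respond only to the variance of the density. This is why all loss functions agree.

In one respect this strengthens objective Bayesianism. Agents who use central weightings need not agree on a loss function, or even know their own, in order to agree in the limit on how to equivocate. The rule on which they agree is language invariant.

That rule is least squares, however. Both of the inclusive weightings that Landes and Williamson name, the proposition weighting and the partition weighting, lead to it. For regular losses, maximum entropy emerges only if the states and their negations come to carry all of the profile. Inclusiveness, symmetry and refinement do not ensure this. By Theorem 25, for logarithmic loss they are compatible with every limit that any weighting can produce.

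Least squares also has a cost, since it can give probability zero to a possibility that the evidence leaves open. When it does, its own worst-case logarithmic loss is infinite, even though the minimax functions converge to it. Theorem 16 shows that this tension cannot be removed within the present framework. Anyone who wants minimax belief to be both open-minded and exactly language invariant must give up one of our assumptions: that losses are continuous, strictly proper and additive, that the same loss function applies to each proposition, or that weights are positive and symmetric.

### §6.2. Questions for further research

Theorem 16 leaves open which bounded losses can be made exactly language invariant by unequal weights. We have also not classified the limits that arise when the loss is irregular and the weighting is not central. Finally, it would be interesting to replace symmetry by a weaker condition, so that the weight of a proposition could depend on its logical complexity.

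## Appendix A. Refined weightings of partitions

**Lemma 26.** *For every probability measure $\mu$ on $\{1,2,\dots,\infty\}$ there is a family of inclusive, symmetric and refined weightings of partitions whose profiles, for logarithmic loss, converge to $\mu$.*

**Proof:** For $1\le k\le\infty$, let $g_k(\pi)=1$ if every cell of $\pi$ has at most $k$ states, and $g_k(\pi)=0$ otherwise. Each $g_k$ is symmetric and refined, and $g_\infty$ is the partition weighting. Formula (13) defines a profile for $g_k$ even when $g_k$ is not inclusive. We claim that this profile converges to the point mass at $k$. For $k=\infty$, this was shown in Corollary 24.

Let $k$ be finite. The profile gives size $j$ a mass proportional to $1-j/M$ times the expected number of cells of size $j$, in a uniformly random partition with cells of size at most $k$.

Put $m_0=\lceil M/k\rceil$. There are at least $M!/(m_0!\,(k!)^{m_0})$ such partitions, as we see by counting those with at most one cell smaller than $k$. On the other hand, at most $2^MM!/m!$ partitions have exactly $m$ cells, since each arises in at least $m!$ ways by listing the states and cutting the list. So, for fixed $\epsilon>0$, the probability of at least $m_0+\epsilon M$ cells is at most
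$$\frac{M2^M(k!)^{m_0}}{\lceil\epsilon M\rceil!},$$
which tends to 0. The expected number of cells is therefore $M/k+o(M)$. One of our partitions with $m$ cells has at most $km-M$ cells smaller than $k$. So the expected number of smaller cells is $o(M)$, and the claim follows.

On the language with $M$ states, rescale $g_k$ to $\hat g_k$ so that the right side of (13) sums to 1. Put
$$g=\sum_{1\le k\le\infty}\mu(k)\,\hat g_k+\frac1M\,\hat g_\infty.$$
Only finitely many of the $\hat g_k$ are distinct, so $g$ is well defined. It is symmetric and refined, and the last term makes it inclusive. Its profile is the corresponding normalised mixture of the profiles of the $g_k$. By the claim and dominated convergence, this tends to $\mu$. □
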